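\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\def\p{\boldsymbol{p}}
\def\r{\boldsymbol{r}}
\def\v{\boldsymbol{v}}
\def\w{\boldsymbol{w}}
\def\g{\boldsymbol{g}}
\def\om{\boldsymbol{\omega}}
\def\eps{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exact First Integral and Global Optimality for Nondegenerate Free-Time Orbital Transfers with Many Short Burns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order tests can show that a multi-burn extremal is locally optimal, but they do not identify the best transfer. This paper determines the global minimizers of the three-dimensional free-time fuel-optimal problem, with any fixed thrust bound and a sufficiently large number of burns, when the impulsive problem has a strict and nondegenerate global optimum. The map from one short burn to the next is shown to be the billiard map of two glancing hypersurfaces. Along a nondegenerate impulse it therefore has an exact smooth first integral and is symplectically conjugate to a shear. As a result, the costate and the cost of the transfer that splits the $i$-th impulse into $n_i$ burns are smooth functions of the numbers $1/n_i^2$. For large $N$, the best transfers with at most $N$ burns belong to this family. They are also the best transfers among all measurable controls with the corresponding final true longitude, provided the endpoints are not at impulse points. The assumptions are proved for the standard transfer from an inclined geosynchronous transfer orbit to the geostationary orbit.
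\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$a$, $c$ &=& maximum thrust acceleration and characteristic velocity\\
$d$, $k$ &=& cost and number of impulses of the reference transfer\\
$H_0$, $H_1$ &=& drift Hamiltonian and switching function\\
$l$, $o$ &=& true longitude and the five slow equinoctial elements\\
$n_i$, $N$ &=& number of burns replacing the $i$-th impulse, and their total\\
$\p_r$, $\p_v$, $P$, $p_l$, $p_c$ &=& costates of $\r$, $\v$, $o$, $l$, $c$\\
$T$, $\zeta$ &=& burn map and its first integral\\
$X_f$, $\{f,g\}$ &=& Hamiltonian vector field of $f$, and the derivative $X_fg$\\
$z$ &=& reduced state and costate $(o,c,P,p_c)$\\
$\rho$, $\om$ &=& throttle and thrust direction
\end{tabular}

\section{Introduction}

When the transfer time is free, a spacecraft with bounded thrust can save fuel by dividing its burns among more and more revolutions. One therefore fixes either the number of burn arcs or the final true longitude \cite{OT,Chen}, and computes a candidate from the Pontryagin Maximum Principle (PMP) \cite{Pontryagin,GH}. The no-fold conditions of Noble and Sch\"attler \cite{NS} were adapted to such candidates by Caillau, Chen and Chitour \cite{CCC} for fixed time, and Chen \cite{Chen} took up the free-time problem. Conditions of this kind are local, and they are checked numerically on one trajectory at a time. They do not say whether another burn sequence is cheaper, or whether the two ways of posing the problem select the same transfer.

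More is known about impulsive transfers \cite{Lawden,Marec}, which arise as limits when the thrust bound tends to infinity \cite{Neustadt}. Robbins \cite{Robbins} found the leading term of the loss incurred when an impulse is replaced by a short burn, and Redding and Breakwell \cite{RB} computed such losses for many-burn transfers to the synchronous orbit. The passage between low-thrust and impulsive solutions has been explored numerically in \cite{TJ}, and the cost-free splitting of impulses in \cite{ST}. We are not aware of a result that identifies the global minimizer of a nonlinear three-dimensional multi-burn problem with bounded thrust.

The present paper gives such a result. It rests on a feature of the free-time problem: since the Hamiltonian vanishes, the costate is periodic on coast arcs. The map that takes one short burn to the next is then the billiard map of two glancing hypersurfaces, and Melrose's equivalence theorem \cite{Melrose} applies to it. Along a nondegenerate impulse, this map turns out to be exactly the flow of one smooth function $\zeta$ for the time $\sqrt\zeta$ (Theorem \ref{T1}). For a nondegenerate impulsive transfer, the shooting problems for all large burn numbers $n_1,\dots,n_k$ thus merge into one regular equation with parameters $1/n_i^2$ (Theorem \ref{T2}). If the impulsive transfer is also a strict global optimum, the solutions of this equation contain all global minimizers, for large $N$, of both forms of the free-time problem (Theorem \ref{T3}). For two impulses the minimizer is unique except in near-ties between two adjacent burn allocations. All assumptions are verified analytically for the pair of orbits used in \cite{Chen} (Theorem \ref{T4}).

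The billiard ideas are borrowed. Interpolating Hamiltonians and expansions in $1/n^2$ were used for convex billiards by Marvizi and Melrose \cite{MM}, and Glutsyuk \cite{Glutsyuk} extended the exact normal form along a whole arc for area-preserving maps. The leading term of our cost expansion is the sum of Robbins's losses. What is new is the identification of the burn map, the exact description of the extremals, and their global optimality.

The results have three restrictions. The thrust bound is arbitrary but fixed, and the threshold on $N$ depends on it and is not quantified. In the fixed-longitude problem the endpoints must differ from the points of the first and last impulses. Finally, the first integral is $C^\infty$ and is constructed only for short burns, so there is no conflict with the meromorphic non-integrability of the minimum-time problem \cite{OCCF}.

Sect.~\ref{S2} formulates the problems. In Sect.~\ref{S3} the first integral and the family of extremals are constructed. Global optimality is proved in Sect.~\ref{S4}, and the geostationary transfer is treated in Sect.~\ref{S5}.

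\section{Optimal control problem}\label{S2}

\subsection{Dynamics}

Let $u_{max}>0$ be the thrust bound and $\beta\ge0$ the inverse exhaust speed. In terms of the characteristic velocity $c$, the mass is $m=m_0e^{-\beta c}$ and the available acceleration is $a(c)=u_{max}/m$. With $\g(\r)=-\mu\r/\|\r\|^3$, the equations of motion are
\begin{equation}\label{dyn}
\dot\r=\v,\qquad \dot\v=\g(\r)+\rho\, a(c)\,\om,\qquad \dot c=\rho\, a(c),\qquad c(0)=0,
\end{equation}
where $\r\ne0$, $0\le\rho\le1$ and $\|\om\|=1$. Minimizing the fuel means minimizing $c_f=c(t_f)$. The fuel supply is assumed not to be a binding constraint. A trajectory is called \emph{relaxed} if $\|\om\|\le1$ is allowed.

On elliptic orbits that are not retrograde equatorial, we use the modified equinoctial elements $(o,l)$, where $o\in\mathbb R^5$ labels the orbit. Then
\begin{equation}\label{gauss}
\dot o=\rho a\,B(o,l)\om,\qquad \dot l=\nu(o,l)+\rho a\,b(o,l)\om .
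\end{equation}
The coefficients are smooth and $2\pi$-periodic in $l$, and $\nu>0$.

\subsection{Fuel-optimal problems}

\begin{definition}
Two elliptic orbits $o_0\neq o_f$ are given, and $c_f$ is to be minimized with $t_f$ free.
In problem $(B_N)$, the throttle equals $1$ on at most $N$ intervals and $0$ elsewhere, and the endpoints are free on $o_0$ and $o_f$.
In problem $(L)$, the throttle is any measurable function with values in $[0,1]$, and the real numbers $l(0)$ and $l(t_f)$ are prescribed.
\end{definition}

\subsubsection{Hamiltonian system}

The Hamiltonian is $H=H_0+\rho a(c)(\p_v\om+p_c)$, where
\[
H_0=\p_r\v+\p_v\g=p_l\,\nu,\qquad \p_v=PB+p_l\,b .
\]
The switching function is $H_1=\|\p_v\|+p_c$. A minimizer of $(L)$ has a nonzero costate such that $H\equiv0$, $\p_v\om=\|\p_v\|$ where $\rho>0$, $\rho=1$ where $H_1>0$, and $\rho=0$ where $H_1<0$ \cite{Pontryagin}.

Problem $(B_N)$ consists of finitely many phases of free duration, and we may assume that it begins and ends with a coast. The maximum principle for such problems \cite{DK} gives a nonzero continuous costate with $H\equiv0$, and with $\p_v\om=\|\p_v\|$ on burns. It gives no sign rule, but $H_1=0$ at both ends of every burn. These statements also hold for the relaxed problems.

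The adjoint equations $\dot\p_v=-\p_r$ and $\dot\p_r=-\p_v\nabla\g$ do not contain the control. Put $H_{01}=\{H_0,H_1\}$ and $H_{001}=\{H_0,H_{01}\}$. Where $\p_v\ne0$,
\begin{equation}\label{br}
H_{01}=-\frac{\p_r\cdot\p_v}{\|\p_v\|},\qquad \dot H_1=H_{01}-\beta a\rho H_1,\qquad \dot H_{01}=H_{001},
\end{equation}
and $H_{001}$ depends only on $(\r,\p_r,\p_v)$.

On a coast arc, $H=0$ gives $p_l=0$. Hence
\[
z=(o,c,P,p_c)
\]
is constant there. The twelve-dimensional space of the variables $z$ carries its canonical symplectic form, and it is the space of characteristics of the hypersurface $\{H_0=0\}$. On that hypersurface the switching function equals
\[
\varphi(l,z)=\|PB(o,l)\|+p_c .
\]
We write $(l,z)$ for the point of the full phase space with $p_l=0$.

\begin{remark}
All these conditions are invariant under positive scaling of the costate, and we remove this freedom by setting $p_c(0)=-1$. In the variables of \cite{Chen}, with $\beta>0$, the scaling acts on $(\p_r,\p_v,p_m+1/(\beta u_{max}))$. It preserves both $H=0$ and the state trajectory, so the determinant $\delta(t)$ of that paper vanishes identically unless this direction is factored out. The optimality tests of \cite{Chen} are not used below.
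\end{remark}

\subsubsection{Impulsive transfers}

A $k$-impulse transfer consists of elliptic states $(\r_i,\v_i)$ and nonzero vectors $\w_i$, $1\le i\le k$. The state $(\r_1,\v_1)$ lies on $o_0$, the states $(\r_i,\v_i+\w_i)$ and $(\r_{i+1},\v_{i+1})$ lie on a common orbit, and $(\r_k,\v_k+\w_k)$ lies on $o_f$. The cost is $\sum\|\w_i\|$. This is a finite-dimensional problem with $5(k+1)$ constraints.

Fix such a transfer as the reference. Put $c_0=0$, $c_i=\|\w_1\|+\dots+\|\w_i\|$, $d=c_k$ and $\om_i=\w_i/\|\w_i\|$. For $c_{i-1}\le c\le c_i$, let $(o^*(c),l^*(c))$ be the elements of $(\r_i,\v_i+(c-c_{i-1})\om_i)$, and let $\om^*(c)=\om_i$. The path $o^*$ is continuous, while $l^*$ has two values at each junction $c_1,\dots,c_{k-1}$. The axes are assumed to be such that no $o^*(c)$ is retrograde equatorial.

A \emph{multiplier} is a continuous curve $(o^*(c),c,P(c),p_c)$, with $p_c$ constant, whose lift to the longitude $l^*(c)$ satisfies
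\begin{equation}\label{mult}
(\p_r,\p_v)\ \text{is constant on each impulse},\qquad \p_v=-p_c\,\om_i^T .
\end{equation}
These are the Lagrange conditions of the $k$-impulse problem, and $P(c_0),\dots,P(c_k)$ are the Lagrange multipliers. Indeed, stationarity in $(\r_i,\v_i)$ says that $(\p_r,\p_v)$ is the same at both ends of the impulse, and stationarity in $\w_i$ gives the second condition. Since $H_0$ is affine in $\v$, it then vanishes along the whole impulse. In particular, the constraints have independent differentials if and only if the only multiplier with $p_c=0$ is $P=0$.

\section{First integral and parameterized family of extremals}\label{S3}

\subsection{The burn map}

\begin{definition}
A \emph{site} is a point of the phase space at which
\[
H_0=H_1=H_{01}=0,\qquad p_c<0,\qquad \kappa:=-H_{001}>0 .
\]
Equivalently, $p_c<0$ and $\varphi(\cdot,z)$ has a nondegenerate local maximum of value zero there.
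\end{definition}

The flow of $H_1$ translates $\v$ in the direction $\p_v$ and increases $c$ at unit rate. It leaves $\r$ and the Cartesian costates fixed, and $\{H_1,H_0\}=-H_{01}$. It therefore takes sites to sites and preserves $\kappa$. We call a compact arc of sites generated by this flow a \emph{nondegenerate impulse}.

For $z$ near the projection of such an arc, let $l(z)$ be the nearby maximum point of $\varphi(\cdot,z)$, and put
\[
\Phi(z)=\varphi(l(z),z).
\]
This function is smooth, and $\partial\Phi/\partial p_c=1$. The lifts $(l(z),z)$ of the points of $\{\Phi=0\}$ are sites. Since $d\Phi=d_z\varphi$ at $l(z)$, the flow of $H_1$ on these sites projects to the flow of $\Phi$.

If $\Phi(z)>0$ is small, $\varphi(\cdot,z)$ is positive between two nearby zeros $l^-(z)<l^+(z)$. Start at $(l^-(z),z)$ and follow the burn Hamiltonian $H_+=H_0+aH_1$. By Eq.~(\ref{br}), $\ddot H_1=-\kappa+o(1)$ as $\Phi\to0$. Hence $H_1$ returns to zero after the time $2\sqrt{2\Phi/\kappa}\,(1+o(1))$. At that instant $H_0=0$ again, so the final point has the form $(l^+(Tz),Tz)$. This defines the \emph{burn map} $T$, and
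\begin{equation}\label{dc}
c(Tz)-c(z)=2a\sqrt{2\Phi/\kappa}\,(1+o(1)).
\end{equation}
The following coast leaves $Tz$ unchanged and reaches the longitude $l^-(Tz)+2\pi$. Successive burns are thus described exactly by the iterates of $T$. This is where free time is used: if $H\neq0$, then $p_l\ne0$ and $P$ drifts during the coast.

\subsection{An exact first integral}

We use the following theorem of Melrose \cite{Melrose}; see also \cite[Sect.~21.4]{Hormander}. Let $f$ and $g$ be smooth functions on a symplectic manifold of dimension at least four. Suppose that, at some point, $df$ and $dg$ are independent and
\[
f=g=\{f,g\}=0,\qquad \{f,\{f,g\}\}\ne0,\qquad \{g,\{g,f\}\}\neq0 .
\]
Then there are smooth canonical coordinates $(x,\xi)$ centered at that point in which
\begin{equation}\label{mel}
\{f=0\}=\{x_1=0\},\qquad \{g=0\}=\{\xi_1^2-x_1-\xi_2=0\}.
\end{equation}

\begin{theorem}\label{T1}
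In a neighborhood of the projection of any nondegenerate impulse, there is a $C^\infty$ function $\zeta=\chi\Phi$, with $\chi>0$ smooth, such that
\begin{equation}\label{interp}
Tz=\exp\big(\sqrt{\zeta(z)}\,X_\zeta\big)z\qquad\text{whenever }\Phi(z)>0 .
\end{equation}
On $\{\Phi=0\}$ one has $\chi=2(a^2/\kappa)^{1/3}$. Moreover, there are canonical coordinates $(q,\zeta,\theta)$, $\theta\in\mathbb R^{10}$, on such a neighborhood in which
\[
T(q,\zeta,\theta)=(q+\sqrt\zeta,\ \zeta,\ \theta).
\]
\end{theorem}

\begin{proof}
\emph{Local statement.} At a site, $dH_0$ and $dH_+$ are independent, because $dH_0\ne0$ and only $H_+$ depends on $p_c$. We have $\{H_0,H_+\}=aH_{01}$ and $\{H_1,H_{01}\}=0$. Thus, at a site,
\[
\{H_0,H_+\}=0,\qquad \{H_0,\{H_0,H_+\}\}=-a\kappa,\qquad \{H_+,\{H_+,H_0\}\}=a\kappa .
\]
So Eq.~(\ref{mel}) holds with $f=H_0$ and $g=H_+$.

The characteristics of $\{x_1=0\}$ are the $\xi_1$-lines, so the pairs $(x_j,\xi_j)$ with $j\ge2$ are canonical coordinates for $z$. Such a line meets the second hypersurface exactly when $\xi_2\ge0$. Hence $\xi_2$ is a positive smooth multiple of $\Phi$.

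A characteristic of the second hypersurface meets the first at $\xi_1=\pm\sqrt{\xi_2}$. Between these points $x_2$ changes by $2\sqrt{\xi_2}$ in absolute value, and the other coordinates of $z$ do not change. Both $T$ and the flow of $\xi_2$ increase $c$. Therefore $T$ is the flow of $\xi_2$ for the time $2\sqrt{\xi_2}$. With $\eta=2^{2/3}\xi_2$, we obtain a canonical chart $(q,\eta,\theta)$ in which $T$ is the shear $q\mapsto q+\sqrt\eta$. In particular, $T$ is symplectic.

\emph{Continuation along the impulse.} Finitely many such charts cover the arc. It suffices to continue a function $\zeta$, which has the required properties near an initial piece of the arc, across the next chart $(q,\eta,\theta)$. Let the initial piece end at $q=0$, and let $\zeta$ be defined for $|q|<2\delta$.

By Eq.~(\ref{interp}), $\zeta$ is invariant under $T$. Hence $u=\zeta-\zeta|_{q=0}$ is $\sqrt\eta$-periodic in $q$ for $\eta>0$. Suppose that $u=\eta^ju_j(q,\theta)+O(\eta^{j+1})$. Periodicity gives $\eta^{j+1/2}\partial_qu_j=O(\eta^{j+1})$, so $\partial_qu_j=0$. Since $u$ vanishes at $q=0$, we get $u_j=0$. By induction, $u$ vanishes to infinite order on $\{\eta=0\}$.

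For $\eta>0$, extend $u$ across the chart by periodicity. Locally the extension is $u(q-j\sqrt\eta,\eta,\theta)$, where $j=O(\eta^{-1/2})$ is an integer with $|q-j\sqrt\eta|<\delta$. Each differentiation of this expression costs at most a factor $O(\eta^{-1})$. So the extension and all its derivatives still tend to zero faster than any power of $\eta$. For $\eta\le0$, multiply $u$ by a cutoff that equals $1$ for $q\le\delta$ and $0$ for $q\geq3\delta/2$.

The resulting function $\zeta=\zeta|_{q=0}+u$ is smooth and invariant under $T$, and it is a positive multiple of $\Phi$ near the arc. Since $T$ is symplectic and preserves $\zeta$, it commutes with the flow of $\zeta$. Thus Eq.~(\ref{interp}), which holds at $T^{-j}z$, also holds at $z$.

\emph{Remaining claims.} Equation (\ref{interp}) gives $c(Tz)-c(z)=\chi^{3/2}\sqrt\Phi\,(1+o(1))$, and comparison with Eq.~(\ref{dc}) determines $\chi$. Finally, complete $\zeta$ to canonical coordinates near one point of the arc, and transport them by the flow of $\zeta$. This flow increases $c$, so it has no returns and the result is a chart along the whole arc.
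\end{proof}

The essential point is that $\zeta$ is smooth up to $\{\Phi=0\}$, where $T$ has a square-root singularity and the number of burns becomes infinite.

\subsection{Parameterized family of extremals}

The first assumption is the strict form of Lawden's conditions. Under it each impulse of the reference is nondegenerate, and we write $\kappa_i$, $l_i$, $\Phi_i$, $T_i$, $\zeta_i$, $\chi_i$ for the associated objects.

\begin{assumption}\label{A1}
The reference has a multiplier $z^*(c)=(o^*(c),c,P^*(c),-1)$ with the following properties.
\begin{enumerate}
\item[(a)] For $0\le c\le d$, one has $\varphi(l,z^*(c))<0$ unless $l\equiv l^*(c)\pmod{2\pi}$, and $\kappa_i>0$ for every $i$.
\item[(b)] At each junction $c_i$, the two values of $l^*$ are distinct modulo $2\pi$, and $\{\Phi_i,\Phi_{i+1}\}\ne0$ at $z^*(c_i)$.
\end{enumerate}
\end{assumption}

Along the $i$-th impulse, $\Phi_{i+1}$ is negative just before $c_i$ and zero at $c_i$. So the bracket in (b) is positive, and there is $b_0>0$ such that
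\begin{equation}\label{junction}
X_{\zeta_i}\zeta_{i+1}=-X_{\zeta_{i+1}}\zeta_i\ge b_0\qquad\text{near }z^*(c_i).
\end{equation}

\begin{assumption}\label{A2}
At the reference, the constraints of the $k$-impulse problem have independent differentials, and the Hessian of the cost on the constraint manifold is nondegenerate.
\end{assumption}

For a costate $P$ and times $\tau=(\tau_1,\dots,\tau_k)$, put
\[
z_0=(o_0,0,P,-1),\qquad z_i=\exp(\tau_iX_{\zeta_i})z_{i-1}.
\]
We consider the following $k+5$ equations for $(P,\tau)$, with parameter $\eps\in\mathbb R^k$:
\begin{equation}\label{shoot}
\zeta_i(z_i)=\eps_i\tau_i^2\quad(1\le i\le k),\qquad o(z_k)=o_f .
\end{equation}
For $\eps=0$ they are solved by $P^*(0)$ and $\tau_i^*=\int_{c_{i-1}}^{c_i}dc/\chi_i$. If $\eps_i=n_i^{-2}$ with $n_i$ a positive integer, the $i$-th equation reads $\tau_i=n_i\sqrt{\zeta_i}$. By Theorem \ref{T1}, it then says exactly that $z_i=T_i^{n_i}z_{i-1}$.

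\begin{lemma}\label{L1}
Under Assumptions \ref{A1} and \ref{A2}, the Jacobian of Eq.~(\ref{shoot}) with respect to $(P,\tau)$ is invertible at $(P^*(0),\tau^*)$, $\eps=0$.
\end{lemma}

\begin{proof}
Lift $z_{i-1}$ and $z_i$ to the longitudes $l_i(z_{i-1})$ and $l_i(z_i)$. Let $(\r_i,\v_i)$ be the state of the first lift, and let $\w_i$ be the difference of the two velocities.

If $\zeta_i(z_{i-1})=0$, the two lifts are joined by the flow of $H_1$. They then have the same $\r$, $\p_r$, $\p_v$ and $p_c$, and they satisfy $\p_v=-p_c\w_i^T/\|\w_i\|$ and $\|\w_i\|=c(z_i)-c(z_{i-1})$. By smoothness, these relations hold in general with errors $O(|\zeta_i(z_{i-1})|)$.

A vector $(\delta P,\delta\tau)$ in the kernel of the Jacobian therefore produces a solution of the linearized Lagrange system of the $k$-impulse problem, with $\delta p_c=0$. By Assumption \ref{A2} this solution is zero. Hence $\delta P=0$ and $\delta c(z_i)=0$ for all $i$. If $\delta z_{i-1}=0$, then $\delta c(z_i)=\chi_i\,\delta\tau_i$, so $\delta\tau_i=0$ and $\delta z_i=0$. Induction completes the proof.
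\end{proof}

Thus Eq.~(\ref{shoot}) has a locally unique solution, which is smooth in $\eps$. Put $F(\eps)=c(z_k)$. There is $n_*$ such that every integer vector $n=(n_1,\dots,n_k)$ with $\min n_i\ge n_*$ defines a transfer $\Gamma_n$ from $o_0$ to $o_f$. It consists of $n_1$ burns $T_1$, then $n_2$ burns $T_2$, and so on, joined by coasts shorter than one revolution. We write $|n|=\sum n_i$ and $n^{-2}=(n_1^{-2},\dots,n_k^{-2})$, and we define
\begin{equation}\label{Ai}
A_i=\Big(\frac{\kappa_i}{24}\Big)^{1/3}\int_{c_{i-1}}^{c_i}a(c)^{-2/3}\,dc,\qquad A=A_1+\dots+A_k .
\end{equation}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $n_*$ be large enough.
\begin{enumerate}
\item[1)] The initial costate and the cost of $\Gamma_n$ are the values at $\eps=n^{-2}$ of $C^\infty$ functions defined near $\eps=0$. The cost is $F(n^{-2})$, where
\begin{equation}\label{F}
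F(\eps)=d+\sum_{i=1}^kA_i^3\eps_i+O(|\eps|^2).
\end{equation}
\item[2)] The shooting map $P\mapsto o(T_k^{n_k}\cdots T_1^{n_1}z_0)$ is nonsingular at the initial costate of $\Gamma_n$.
\item[3)] If the ratios $n_i/n_j$ stay bounded and $|n|$ is large, then $\Gamma_n$ obeys the sign rule of the PMP, with $\dot H_1\ne0$ at every switching.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Only Eq.~(\ref{F}) remains to be shown. Let $\vartheta=P\,do+p_c\,dc$, and let $\mathcal E$ be the Euler field in $(P,p_c)$. Along a variation through trajectories of $X_\zeta$, Hamilton's equations give
\[
\frac{d}{d\tau}\vartheta(\delta z)=\delta(\mathcal E\zeta-\zeta).
\]
In the costate, $\Phi$ and $\kappa$ are homogeneous of degree one, so $\chi|_{\{\Phi=0\}}$ is homogeneous of degree $-1/3$. Hence $\mathcal E\zeta=\frac23\zeta+O(\zeta^2)$, and along the reference the right-hand side equals $-\delta\zeta/3$. Variations of the times $\tau_i$ contribute nothing, because $\vartheta(X_\zeta)=\mathcal E\zeta=0$ there.

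Differentiate the solution of Eq.~(\ref{shoot}) at $\eps=0$. Then $\vartheta(\delta z_0)=0$, $\vartheta(\delta z_k)=-\delta F$ and $\delta\zeta_i=\tau_i^{*2}\delta\eps_i$. It follows that $\delta F=\frac13\sum\tau_i^{*3}\delta\eps_i$. The formula for $\chi_i$ gives $\tau_i^{*3}/3=A_i^3$.

2) Since $\zeta_i(z_i)=\zeta_i(z_{i-1})$, the first $k$ equations in (\ref{shoot}) are triangular in $\tau$, with diagonal entries $-2\eps_i\tau_i\ne0$. Eliminating $\tau$ leaves the shooting map. Its Jacobian is a Schur complement of an invertible matrix.

3) On burns, $H_1>0$ except at the two ends, where its zeros are simple. By Assumption \ref{A1}, a coast can meet $\{H_1\ge0\}$ elsewhere only near a junction, in the longitude window of the other impulse.

At $z_i$ we have $\zeta_{i+1}=O(n_{i+1}^{-2})$. By Eq.~(\ref{junction}), each application of $T_i^{-1}$ near the junction lowers $\zeta_{i+1}$ by at least $b_0\tau_i/n_i$. So $\Phi_{i+1}<0$ on all the earlier coasts near the junction. In the same way, $\Phi_i<0$ on the later ones. On the orbit $z_i$ itself, the coast runs from the end of the first window to the beginning of the second.
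\end{proof}

\section{Global optimality}\label{S4}

The last assumption says that the reference is the strict global optimum when neither time nor the number of burns is limited. The orbit $o$ does not change while $c$ is constant, so along any trajectory it can be regarded as a function of $c$.

\begin{assumption}\label{A3}
For every sequence of relaxed trajectories from $o_0$ to $o_f$ with $\limsup c_f\le d$, one has $c_f\to d$, the orbits are eventually elliptic, and $o(c)-o^*(\min(c,d))\to0$ uniformly.
\end{assumption}

Fix longitudes $l_{\rm in}\not\equiv l^*(0)$ and $l_{\rm out}\not\equiv l^*(d)$ modulo $2\pi$. Fly the reference from $l_{\rm in}$ to a point of $o_f$ with longitude congruent to $l_{\rm out}$, using $k+1$ coasts that are each shorter than one revolution. This determines real values of $l^*(c)$ and a final longitude $\bar l$. Let $(L_N)$ be problem $(L)$ with
\[
l(0)=l_{\rm in},\qquad l(t_f)=\bar l+2\pi(N-k).
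\]
After a first and a last coast are added, every $\Gamma_n$ with $|n|=N$ is admissible for both $(B_N)$ and $(L_N)$, provided $n_*$ is large.

The function $\sum A_i^3/s_i^2$ is strongly convex on the simplex $\sum s_i=1$, $s_i>0$. Its minimum is $A^3$, attained at $s_i=A_i/A$. Choosing $n$ with $|n|=N$ and $|n_i-NA_i/A|\le1$, we see from Eq.~(\ref{F}) that both problems have value at most
\begin{equation}\label{upper}
d+A^3N^{-2}+O(N^{-4}).
\end{equation}

\subsection{Structure of minimizers}

\begin{lemma}\label{L2}
Let Assumptions \ref{A1}--\ref{A3} hold. For large $N$, the relaxed versions of $(B_N)$ and $(L_N)$ have minimizers. For any choice of minimizers and costates, the following holds as $N\to\infty$.
\begin{enumerate}
\item[1)] After normalization by $p_c(0)=-1$, the curve $z(c)$ converges uniformly to $z^*(c)$.
\item[2)] The trajectory has finitely many burns, and their lengths tend to zero. Each burn is an application of some $T_i$, with $c$ within $o(1)$ of $[c_{i-1},c_i]$.
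\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Existence.} By Assumption \ref{A3}, trajectories with cost close to $d$ stay in a fixed compact set of orbits. For given $N$ their duration is bounded. In $(L_N)$ this follows from Eq.~(\ref{gauss}), and in $(B_N)$ it holds after whole revolutions are deleted from the coasts. The relaxed velocity sets are convex. Hence a minimizing sequence has an admissible limit; in $(B_N)$ one also passes to the limit in the switching times.

\emph{Convergence of the controls.} By Eq.~(\ref{upper}) and Assumption \ref{A3}, $o(c)\to o^*(c)$ uniformly, and $do/dc=B\om$ is bounded. Therefore
\[
\int_0^dP^*(c)\,B(o(c),l(c))\,\om(c)\,dc\ \longrightarrow\ \int_0^dP^*\,\frac{do^*}{dc}\,dc=d .
\]
The integrand is $P^*B(o^*,l)\om+o(1)$. By Assumption \ref{A1}(a), $P^*B(o^*,l)\om\le1$, with equality only at $l\equiv l^*$ and $\om=\om^*$. So $(l \bmod 2\pi,\om)$ converges to $(l^*,\om^*)$ in measure with respect to $c$.

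In particular, $\r(c)$ converges in measure to a piecewise constant function. On an interval of full thrust, $d\r/dc=\v/a$ is uniformly Lipschitz and bounded away from zero. Hence the maximal length of such intervals tends to zero.

\emph{Convergence of the costates.} From $H=0$ we get $p_l\nu=-\rho aH_1$. Thus the costates are Lipschitz functions of $c$, and
\begin{equation}\label{adj}
\frac{d(P,p_l)}{dc}=-\partial_{(o,l)}(PB+p_lb)\,\om+\frac{H_1}{\nu}\,\partial_{(o,l)}\nu,\qquad \frac{dp_c}{dc}=-\beta H_1 .
\end{equation}
Normalize their supremum norm to one. They are then equi-Lipschitz.

Every maximal interval on which $p_l\ne0$ is an interval of full thrust, and $p_l$ vanishes at one of its ends at least. Hence $p_l\to0$ uniformly. Consequently $H_1\to0$ uniformly on $\{\rho>0\}$.

Along a subsequence, $(P,p_c)$ converges uniformly to a nonzero limit. By Eq.~(\ref{adj}), the limit $p_c$ is constant, and $(P,p_l=0)$ solves the adjoint equation of the vector field $d\r/dc=0$, $d\v/dc=\om^*$. So $(\p_r,\p_v)$ is constant on each impulse. In addition, $\p_v\om^*=\|\p_v\|=-p_c$. The limit is therefore a multiplier with $p_c\le0$. By Assumption \ref{A2} it is a positive multiple of $(P^*,-1)$. This proves 1).

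\emph{The burns.} By 1) and Assumption \ref{A1}(a), every point at which $\rho>0$ or $H_1=0$ is within $o(1)$ of a site of the reference. Near these sites, Eq.~(\ref{br}) shows that $H_1$ is strictly concave in time. In $(L_N)$ we use here that $\rho H_1=\max(H_1,0)$, and in $(B_N)$ we apply the statement to each burn.

In $(L_N)$ the zeros of $H_1$ are therefore isolated, and the control is bang-bang with finitely many burns. The trajectory begins and ends with a coast, by the choice of $l_{\rm in}$ and $l_{\rm out}$. In both problems, then, $H_1$ vanishes at the ends of each burn and is positive in between. This is the definition of $T_i$.
\end{proof}

A burn $T_i$ is said to have \emph{type} $i$. The types of consecutive burns differ by at most one, but near a junction they could a priori alternate many times. Call a burn of type $i+1$ followed immediately by one of type $i$ a \emph{descent}, and let $D$ be the number of descents.

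The $i$-th \emph{core} is the block of burns of type $i$ that come after the last burn of type $i-1$ and before the first burn of type $i+1$. Let $n_i$ be the number of burns in it.

\begin{lemma}\label{L3}
For the minimizers of Lemma \ref{L2}, $n_i\to\infty$ for each $i$, and
\begin{equation}\label{count}
|n|\le N-D,\qquad c_f=F(\eps)+O(|\eps|^2),\qquad\text{where }\eps=n^{-2}.
\end{equation}
If $D=0$, the burns are exactly those of $\Gamma_n$.
\end{lemma}

\begin{proof}
\emph{Counting.} Let $M$ be the total number of burns. The two burns of a descent belong to no core. Different descents involve different burns, because the junctions are separated. So $|n|\le M-2D$, and in $(B_N)$ we have $M\le N$.

In $(L_N)$, a burn of type $i$ takes place at a longitude close to $l_i(z)+2\pi j$, with $j$ an integer. From one burn to the next, $i+j$ increases by at least one, except at a descent, where it does not decrease. For the first burn $i+j\ge1$, and for the last $i+j\le N$. Hence $M-D\le N$. The first claim in Eq.~(\ref{count}) follows in both problems.

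\emph{The cores.} By Theorem \ref{T1}, $\zeta_i$ has a constant value $\eta_i>0$ on the $i$-th core, and the core is the flow of $\zeta_i$ for the time $\tau_i'=n_i\sqrt{\eta_i}$. By Lemma \ref{L2}, $\eta_i\to0$ and $\tau_i'\to\tau_i^*$. Thus $n_i\to\infty$ and $\eta_i=\eps_i\tau_i'^2$.

\emph{Between two cores.} Suppose that there are burns between the cores $i$ and $i+1$. The first has type $i+1$, the last has type $i$, and all lie within $o(1)$ of $z^*(c_i)$. Let $t$ be the total flow time of those of type $i$, and $t'$ that of those of type $i+1$.

Over this stretch, $\zeta_i$ starts at $\eta_i$. It is unchanged by burns of type $i$, and it decreases by at least $b_0t'$ under the others, by Eq.~(\ref{junction}). It is still positive at the last burn. Hence $t'\le\eta_i/b_0$. Similarly, $\zeta_{i+1}$ starts positive, increases by at least $b_0t$, and ends at $\eta_{i+1}$. Hence $t\le\eta_{i+1}/b_0$.

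So $t+t'=O(|\eps|)$, however many burns there are. Whatever their order, they move a point $z$ to
\[
z+tX_{\zeta_i}(z)+t'X_{\zeta_{i+1}}(z)+O(|\eps|^2)=\exp(t'X_{\zeta_{i+1}})\exp(tX_{\zeta_i})z+O(|\eps|^2).
\]
Add $t$ to $\tau_i'$ and $t'$ to $\tau_{i+1}'$ at every junction. This gives times $\tau_i=\tau_i'+O(|\eps|)$ such that $(P(0),\tau)$ satisfies Eq.~(\ref{shoot}) with an error $O(|\eps|^2)$, and $c(z_k)=c_f+O(|\eps|^2)$. By Lemma \ref{L1}, $(P(0),\tau)$ is within $O(|\eps|^2)$ of the exact solution. This proves the second claim in Eq.~(\ref{count}).

If $D=0$, every burn lies in a core and there is no error. Local uniqueness for Eq.~(\ref{shoot}) then gives the last statement.
\end{proof}

\subsection{The global minimizers}

\begin{theorem}\label{T3}
Fix $u_{max}>0$ and $\beta\ge0$, let Assumptions \ref{A1}--\ref{A3} hold, and let $l_{\rm in}$ and $l_{\rm out}$ be as above. For all sufficiently large $N$, problems $(B_N)$ and $(L_N)$ have solutions and the same minimum value
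\[
J_N=\min\big\{F(n^{-2}):\ |n|=N,\ \min n_i\ge n_*\big\}.
\]
\begin{enumerate}
\item[1)] The global minimizers of $(L_N)$ are exactly the transfers $\Gamma_n$ for which $n$ attains this minimum. Those of $(B_N)$ are the same, up to the first and last coasts and to whole revolutions inserted in the other coasts.
\item[2)] Every minimizing $n$ satisfies $n_i=NA_i/A+O(1)$, and
\[
J_N=d+A^3N^{-2}+O(N^{-4}).
\]
The minimizers satisfy the PMP, with $N$ burns and $2N$ regular switchings.
\item[3)] For $k=2$ there is a constant $C$ with the following property. If $NA_1/A$ is at distance more than $C/N$ from $\mathbb Z+\frac12$, the minimizing $n$ is unique and $n_1$ is the integer nearest to $NA_1/A$. Otherwise $n_1$ is one of the two neighboring integers.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a relaxed minimizer of either problem. By Lemma \ref{L3} and Eq.~(\ref{F}),
\[
c_f=d+\sum A_i^3\eps_i+O(|\eps|^2),\qquad \eps\to0 .
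\]
Comparison with Eq.~(\ref{upper}) gives $|\eps|=O(N^{-2})$. Consequently
\[
c_f\ge d+A^3|n|^{-2}-O(N^{-4}).
\]
Since $(N-1)^{-2}-N^{-2}\geq2N^{-3}$, the bound (\ref{upper}) excludes $|n|\le N-1$ for large $N$. By Eq.~(\ref{count}), $D=0$ and $|n|=N$. So the burns are those of $\Gamma_n$, and in particular $\|\om\|=1$.

In $(L_N)$ no revolution is left over, so the coasts are also those of $\Gamma_n$. Conversely, every $\Gamma_n$ with $|n|=N$ is admissible for both problems. This proves 1) and the formula for $J_N$.

By strong convexity on the simplex, there is $C_1>0$ such that
\[
\sum A_i^3n_i^{-2}\ge A^3N^{-2}+C_1N^{-4}\sum(n_i-NA_i/A)^2 .
\]
Together with Eq.~(\ref{upper}) and Theorem \ref{T2}, this proves 2).

For 3), put $f(t)=F(t^{-2},(N-t)^{-2})$ and $t^*=NA_1/A$. For $t=t^*+O(1)$, smoothness of $F$ gives
\[
f'(t)=-\frac{2A_1^3}{t^3}+\frac{2A_2^3}{(N-t)^3}+O(N^{-5})=C_2N^{-4}(t-t^*)+O(N^{-5}),\qquad C_2>0 .
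\]
Hence $f(j+1)-f(j)=C_2N^{-4}(j+\frac12-t^*)+O(N^{-5})$, and the claim follows.
\end{proof}

Problem $(L_N)$ has finitely many minimizers, so each is in particular a strict strong-local optimum. Intermediate thrust and chattering are allowed in $(L_N)$, and the theorem shows that neither occurs.

The burn schedule is also explicit. Let $\beta>0$ and $m_i=m_0e^{-\beta c_i}$. The $j$-th burn of type $i$ ends at the flow time $j\tau_i/n_i$, and the flow line is within $O(N^{-2})$ of the reference. By the formula for $\chi_i$, the mass at that moment satisfies
\begin{equation}\label{mass}
m^{2/3}=m_{i-1}^{2/3}-\frac{j}{n_i}\big(m_{i-1}^{2/3}-m_i^{2/3}\big)+O(N^{-2}).
\end{equation}

\section{Example: transfer to the geostationary orbit}\label{S5}

We take the two orbits of \cite{Chen}. The initial orbit has semilatus rectum $11\,625$ km, eccentricity $0.75$ and inclination $I_0=2\arctan 0.0612$, and its apsides lie on the line of nodes. The target is circular and equatorial, with radius $42\,165$ km.

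The reduction to apsidal impulses and the comparison of their orderings are classical in spirit \cite{Marec,Hazelrigg}. We give a complete argument, because strictness and nondegeneracy are needed.

Choose units in which $\mu$ and the target radius equal one. Let $x\ge y$ be the reciprocals of the perigee and apogee radii, and let $I$ be the inclination. The target is $x=y=1$, $I=0$, and
\[
x_0=6.3474\ldots,\qquad y_0=0.90677\ldots,\qquad I_0<0.1223 .
\]
The angular momentum is $h=\sqrt{2/(x+y)}$, and the speeds at perigee and apogee are $xh$ and $yh$. We put
\[
s=-\partial_xh=-\partial_yh=2^{-1/2}(x+y)^{-3/2}.
\]
In this section a prime denotes $d/dc$.

\subsection{The reference transfer}

The first impulse is applied at apogee and takes $x$ from $x_0$ to $1$. It raises the speed from $v_0=0.4761\ldots$ to $v_1=0.9286\ldots$. The second is applied at perigee and takes $y$ from $y_0$ to $1$. Both are horizontal and reduce the inclination. In the horizontal velocity plane, each lies on a line at the same distance $\lambda$ from the origin.

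With $\gamma(v)=\sqrt{1-\lambda^2/v^2}$, along these lines one has
\begin{equation}\label{line}
|dI|=\frac{\lambda\,|dv|}{v^2\gamma(v)},\qquad dc=\gamma(v)\,|dv|+\lambda\,|dI| .
\end{equation}
The total plane change is continuous in $\lambda$, vanishes at $\lambda=0$, and is at least $\lambda(1/v_0-1/v_1)\geq1.02\lambda$. So we can choose $\lambda\in(0,0.12)$ for which it equals $I_0$. Define
\[
K_a=ys\,\gamma(yh),\qquad K_p=xs\,\gamma(xh),\qquad
U(x,y)=\Big|\int_1^xK_a(t,y)\,dt\Big|+\int_y^1K_p(1,t)\,dt .
\]
By Eq.~(\ref{line}), the cost of the reference is $d=U(x_0,y_0)+\lambda I_0$.

A superscript $0$ will indicate the same functions with $\lambda=0$, and we put $d^0=U^0(x_0,y_0)=0.4767\ldots$. Since $\gamma(v)\le1-\lambda^2/(2v^2)$ and $1/v_0-1/v_1>1$,
\begin{equation}\label{d0}
d\le d^0-\lambda^2/2+\lambda I_0\le d^0+I_0^2/2<d^0+0.008 .
\end{equation}

\subsection{A lower bound for the cost}

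\begin{lemma}\label{L4}
Let $\lambda\ge0$. Along any relaxed trajectory or impulse, at almost every $c$ for which the orbit is elliptic and $yh>\lambda$,
\begin{equation}\label{primer}
|\xi x'+\eta y'|+\lambda|I'|\le1\qquad\text{whenever }|\xi|\le K_a,\ |\eta|\le K_p .
\end{equation}
On a noncircular inclined orbit with $\lambda>0$, the primer of $P=\xi\,dx+\eta\,dy-\lambda\,dI$ satisfies $\|\p_v\|^2\le f(r)$, where $r=\|\r\|$. Here $f$ is strictly convex, and its values at apogee and perigee are
\[
M_a=\Big(\frac{\xi}{ys}\Big)^2+\Big(\frac{\lambda}{yh}\Big)^2,\qquad
M_p=\Big(\frac{\eta}{xs}\Big)^2+\Big(\frac{\lambda}{xh}\Big)^2 .
\]
If the apsides lie on the line of nodes, equality holds at both of them.
\end{lemma}

\begin{proof}
On noncircular orbits, $x$ and $y$ are smooth functions of the energy $E$ and of $h$. So the primer of $\xi\,dx+\eta\,dy$ has the form $\alpha_1\v+\alpha_2\,\boldsymbol n\times\r$, where $\boldsymbol n$ is the unit normal of the orbit. Also $|I'|\le r|\om\cdot\boldsymbol n|/h$, with equality on the line of nodes. We can therefore take
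\[
f(r)=\alpha_1^2(2E+2/r)+2\alpha_1\alpha_2h+(\alpha_2^2+\lambda^2/h^2)\,r^2 .
\]
This function is convex, and strictly convex if $\lambda>0$.

At an apsis the in-plane primer is horizontal. A horizontal in-plane impulse at apogee fixes $y$ and changes the speed by $-ys\,dx$; the situation at perigee is symmetric. This gives $M_a$ and $M_p$. These numbers are at most one exactly when $|\xi|\le K_a$ and $|\eta|\le K_p$, and Eq.~(\ref{primer}) follows by convexity.

At almost every $c$ where the orbit is circular, the eccentricity vector has zero derivative. The in-plane part of $\om$ then vanishes, so $x'=y'=0$ and Eq.~(\ref{primer}) again holds.
\end{proof}

If $\mathsf E$ denotes the eccentric anomaly, convexity also gives
\begin{equation}\label{chord}
\|\p_v\|^2\le M_p\cos^2(\mathsf E/2)+M_a\sin^2(\mathsf E/2).
\end{equation}
Let $\mathcal D=\{3/4\le y\le x\le7\}$. On the square $[3/4,7]^2$, the quantities $xh$ and $yh$ exceed $0.38$, so the corresponding values of $\gamma$ exceed $0.94$.

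\begin{lemma}\label{L5}
On $\mathcal D$ one has $|\partial_yU|\le K_p$, with strict inequality for $x\ne1$. For $3/4\le x\le7$ and $0<y\le x$, one has $|\partial_yU^0|\le K_p^0$ and
\begin{equation}\label{margin}
K_p^0-\partial_yU^0\ge\frac{0.133}{\sqrt{2(1+y)}} .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\sigma=x+y$, put
\[
R(t)=\sqrt{t^2-\lambda^2\sigma/2},\qquad \psi(t)=\frac{t-\lambda^2/4}{R(t)}-\frac{3R(t)}{2\sigma}.
\]
Differentiation gives $\partial_yK_a=s\psi(y)$ and $\partial_xK_p=s\psi(x)$. For $t\le\sigma$, the function $\psi$ is strictly decreasing and $\psi(t)\ge1-3t/(2\sigma)$. Hence
\begin{equation}\label{cross}
\partial_yK_a+\partial_xK_p\ge s/2,\qquad \partial_yK_a-\partial_xK_p>0\quad\text{if }x>y .
\end{equation}
The quantity $K_p+\partial_yU$ equals $\int_1^x(\partial_yK_a+\partial_xK_p)\,dt$ for $x\ge1$, and $\int_x^1(\partial_yK_a-\partial_xK_p)\,dt$ for $x\le1$. It is therefore positive for $x\ne1$.

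For the other inequality, put $x_+=\max(x,1)$ and $x_-=\min(x,1)$. The first term of $U$ is the integral of $\gamma(v)$ from $yh(x_+,y)$ to $yh(x_-,y)$, and $\partial_y(yh)=s(2x+y)$. If $\gamma_0\le\gamma\le1$, it follows that
\[
K_p-\partial_yU\ge\gamma_0\,s(x_+,y)\,(3x_++y)-s(x_-,y)\,\big((2-\gamma_0)x_-+y\big).
\]
Since $x_+\le7x_-$ and $y\le x_+$,
\[
7(3x_++y)^2(x_-+y)\ge(3x_++y)^2(x_++7y)\ge9(x_++y)^3 .
\]
Therefore
\[
K_p-\partial_yU\ge\frac{3\gamma_0/\sqrt7-2+\gamma_0}{\sqrt{2(x_-+y)}} .
\]
The numerator is positive for $\gamma_0=0.94$. For $\lambda=0$ we may take $\gamma_0=1$, which gives Eq.~(\ref{margin}).
\end{proof}

\begin{proposition}\label{P1}
Every relaxed trajectory from $o_0$ to $o_f$ with $c_f\le d^0+0.01$ stays elliptic, with $(x,y)\in\mathcal D$. Along it, $U+\lambda I+c$ is nondecreasing, and hence $c_f\ge d$.
\end{proposition}

\begin{proof}
Let $V=\sqrt{2x}-xh$ be the cost of escaping from perigee. With $t=\sqrt{x/(x+y)}\in[2^{-1/2},1)$,
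\[
\partial_yV=K_p^0,\qquad \partial_xV=\Big(\frac1{t+t^2}-1\Big)K_a^0 .
\]
So $|V'|\le1$ by Lemma \ref{L4}. Since $V\le y\sqrt{2/x}$, this function tends to zero when the trajectory approaches a parabolic or rectilinear orbit. Leaving the elliptic domain therefore costs at least $V(x_0,y_0)+V(1,1)>0.64$, which is excluded.

By Lemma \ref{L5}, on each of the lines $x=7$ and $x=3/4$ the function $U^0$ is a $1$-Lipschitz function of $V$. Extend that function by a constant beyond the range of $V$ on the line, and use it to redefine $U^0$ for $x>7$ and $x<3/4$ respectively. Lemmas \ref{L4} and \ref{L5} then give $|(U^0)'|\le1$ on the whole elliptic domain. The lines where $U^0$ is not smooth cause no difficulty, since $x'=0$ almost everywhere on a level set of $x$. Thus
\[
c_f-d^0=\int_0^{c_f}\big(1+(U^0)'\big)\,dc,
\]
with a nonnegative integrand.

In $\mathcal D$, Lemma \ref{L4} gives $1\ge K_a^0|x'|+K_p^0|y'|$. So the integrand is at least $2K_a^0x'$ where $x>1$ and $x'>0$, and at least $(K_p^0-\partial_yU^0)|y'|$ where $y'<0$. On $\mathcal D$ we have $K_a^0>0.024$. Reaching $x=7$ would therefore contribute more than $2(0.024)(0.65)>0.01$. By Eq.~(\ref{margin}), reaching $y=3/4$ would contribute at least
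\[
\frac{0.133\,(y_0-0.75)}{\sqrt{2(1+y_0)}}>0.0106 .
\]
Hence the trajectory stays in $\mathcal D$. There, Lemmas \ref{L4} and \ref{L5} give $(U+\lambda I)'\ge-1$.
\end{proof}

\subsection{Verification of the assumptions}

\begin{theorem}\label{T4}
The two-impulse reference transfer of this section satisfies Assumptions \ref{A1}, \ref{A2} and \ref{A3}.
\end{theorem}

\begin{proof}
\emph{Assumption \ref{A3}.} Consider a sequence with $\limsup c_f\le d$. By Eq.~(\ref{d0}) and Proposition \ref{P1}, it eventually stays in $\mathcal D$, and $c_f\to d$. Also $|I'|<1/0.38$, so $I<\pi/2$ and the orbits stay in a compact set.

A subsequence converges uniformly to a Lipschitz path $o(c)$ whose velocity lies in the convex hull of the vectors $B(o,l)\om$. Along this path $U+\lambda I+c$ is nondecreasing and equals $d$ at both ends, so it is constant. We show by continuation in $c$ that $o=o^*$. For $c<d$ the orbits near $o^*(c)$ are noncircular and inclined.

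Where $x\ne1$, the covector $-d(U+\lambda I)$ has $M_a=1>M_p$. By Eq.~(\ref{chord}), equality in Eq.~(\ref{primer}) is then possible only for thrust at apogee along its primer. This defines a smooth vector field, which decreases $|x-1|$. By uniqueness for differential equations, $o=o^*$ up to $c_1$.

After $c_1$, the quantity $|x-1|$ cannot increase, so $x\equiv1$. Apply Lemma \ref{L4} with $\xi=0$ and $\eta=K_p$. Equality now forces thrust at perigee along the primer, and $o=o^*$ up to $d$.

\emph{Assumption \ref{A1}.} On the intermediate orbit take $P^*=-K_a\,dx+K_p\,dy-\lambda\,dI$. Its primer is $\om_1$ at apogee and $\om_2$ at perigee, and $\p_r$ is radial at both points. Keep $(\p_r,\p_v)$ constant along each impulse. Then $H_0=0$, because $\v$ and $\p_v$ are horizontal. This defines a multiplier.

At an apsis on the line of nodes, the covectors with radial $\p_r$ and horizontal $\p_v$ are the combinations of $dx$, $dy$ and $dI$. So for $c<d$ we have $P^*=\xi\,dx+\eta\,dy-\lambda\,dI$, with $\xi=-K_a$ on the first impulse and $\eta=K_p$ on the second.

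By Eq.~(\ref{mult}), the variation of the length of any piece of an impulse equals the increment of $P^*\delta o$ over that piece. Vary $y$ in the first impulse and $x$ in the second, keeping the impulses apsidal and $\lambda$ fixed. With Eq.~(\ref{line}), this gives
\[
\eta=-\partial_yU\quad\text{on the first impulse},\qquad
\xi=-K_a(1,y_0)+\int_{y_0}^y\partial_xK_p(1,t)\,dt\quad\text{on the second}.
\]
By Lemma \ref{L5}, $|\eta|<K_p$ for $c<c_1$. By Eq.~(\ref{cross}), $|\xi|<K_a$ for $c>c_1$, including in the limit $y=1$.

Equation (\ref{chord}) now shows that $\|\p_v\|<1$ away from the active apsis for $c\ne c_1$. At $c=d$ this follows by passing to the limit in that inequality. At $c=c_1$, the strictly convex function $f$ equals one at both apsides. It is therefore smaller than one between them and has nonzero slope at both ends. Since $r$ has nondegenerate extrema at the apsides, $\kappa_1>0$ and $\kappa_2>0$. This proves (a).

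Along the first impulse near $c_1$, the function $\varphi$ is even in the true anomaly, so $\Phi_2=\sqrt{M_p}-1$. By Eq.~(\ref{cross}), $K_p-\eta$ has a simple zero at $x=1$. Hence so does $\Phi_2$, which proves (b).

\emph{Assumption \ref{A2}.} Consider a multiplier with $p_c=0$. Its primer on the intermediate orbit vanishes at both apsides. Thrusts at the apsides span four directions in the space of orbits: changes of $x$ and $y$, rotation of the apse line in the plane, and rotation of the plane about the apse line. So the multiplier is proportional to the differential of $(\r\times\v)\cdot\boldsymbol e$, where $\boldsymbol e$ is the fixed unit vector along that line.

At apogee this covector has $\p_v=0$, and its $\p_r$ is normal to the intermediate orbit. The condition $H_0=0$ along the first impulse requires $\p_r\om_1=0$. But $\om_1$ has a nonzero normal component, because $\lambda>0$. Hence the multiplier is zero, and the constraints are independent.

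Suppose that the Hessian is degenerate. Then there is a smooth curve of admissible two-impulse transfers through the reference, with parameter $\theta$, nonzero tangent and cost $d+O(\theta^3)$. The function $U+\lambda I+c$ is nondecreasing along these transfers.

On the first half of the first impulse, let $\p_v$ be the primer of $-d(U+\lambda I)$. By Eq.~(\ref{chord}),
\[
(U+\lambda I+c)'=\tfrac12(1-\|\p_v\|^2)+\tfrac12\|\om-\p_v^T\|^2\ge C_3\big((\mathsf E-\pi)^2+\|\om-\p_v^T\|^2\big)
\]
for some $C_3>0$. The integral of the left-hand side is $O(\theta^3)$. So the $\theta$-derivatives of $\mathsf E$ and $\om-\p_v^T$ vanish at $\theta=0$ for each such $c$, and in particular for $c=0$. Thus the position and the direction of the first impulse are stationary.

The second impulse takes place at radius one, at an anomaly $O(\theta)$ from the perigee of the intermediate orbit. That orbit therefore has $x=1+O(\theta^2)$. Since $x'\ne0$ along the first impulse, the length of this impulse is stationary as well. Finally, the second impulse lies at a node of the inclined intermediate orbit, so it is also stationary. The tangent is zero, a contradiction.
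\end{proof}

\begin{corollary}
For the orbits of this section, any $u_{max}>0$, any $\beta\ge0$ and all sufficiently large $N$, every globally optimal transfer with at most $N$ burns consists of $n_1$ apogee burns followed by $N-n_1$ perigee burns. The number $n_1$ is given by Theorem \ref{T3}, part 3), and it determines the burns uniquely. The same transfers solve $(L_N)$ when $l_{\rm in}\not\equiv\pi$ and $l_{\rm out}\not\equiv0\pmod{2\pi}$.
\end{corollary}

The following rounded values are given for orientation and are not used in the proofs. One finds $\lambda\approx0.115$, $\kappa_1\approx0.57$ and $\kappa_2\approx0.74$ in the units above, and $d\approx1.487$ km/s. For $m_0=1500$ kg, a specific impulse of $2000$ s and $u_{max}=10$ N, Eq.~(\ref{Ai}) gives $A_2/A\approx0.053$ and $A^3\approx8.8$ km/s.

The corollary does not certify the two trajectories computed in \cite{Chen}. Their numbers of revolutions are not known to exceed our threshold, and their endpoints lie at the two excluded longitudes.

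\section{Conclusions}

Near a nondegenerate impulse, the burn map of the free-time fuel-optimal problem is exactly integrable. This reduces the shooting problems for all large burn numbers to one regular equation in the parameters $1/n_i^2$. When the impulsive transfer is a strict and nondegenerate global optimum, that equation yields every global minimizer with a large number of burns. Limiting the number of burns and fixing the final true longitude then select the same transfers, provided the endpoints avoid the impulse points. The assumptions concern only the limiting problem without a bound on the number of burns, and they have been proved for an inclined transfer to the geostationary orbit. An explicit threshold for $N$, and the regime in which the thrust tends to zero while the burns keep a fixed angular length, are not covered by the present results.

\end{document}
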